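# Forecasting with a spare regime in sparse Markov regime-switching vector auto-regressive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider forecasts from a Markov regime-switching vector autoregressive (MSVAR) model that is fitted by penalized likelihood with more regimes than the data require. We show that the estimated predictive density is consistent in probability for any number of spare regimes, uniformly over all parameters whose log-likelihood falls short of the true one by $o(n)$. The fitted chain may be reducible or periodic. We then show that almost sure consistency, which has been asserted in the literature, is false. When two regimes are fitted with the SCAD or MCP penalty to any stable Gaussian VAR with correlated innovations, the forecast is wrong by a fixed amount infinitely often, with probability one. The penalty drives the spare regime to white noise, after which it acts as a change detector whose false alarms never stop. Discarding that regime restores almost sure consistency.

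**Keywords:** filter stability, over-specified models, predictive density, regularization methods.

## 1 Introduction

In a Markov regime-switching vector auto-regressive (MSVAR) model, a latent Markov chain selects at each date one of $M$ Gaussian VARs. Such models are standard tools for dating and predicting recessions (Krolzig, 1997). The true number of regimes $M^\star$ is seldom known, and it is tempting to choose $M$ generously. Chavez-Martinez et al. (2023), who develop penalized estimation of sparse MSVARs, support this choice by a theorem stating that the estimated predictive density converges almost surely whenever $M\ge M^\star$. We ask whether a spare regime is in fact harmless to a forecaster.

The likelihood measures average fit, whereas a forecast depends on the filter at the last date. The usual link between them is uniform forgetting, obtained from a lower bound on the transition probabilities (Douc et al., 2004). The estimator of Chavez-Martinez et al. imposes no such bound, and we shall see that its penalty forces a transition probability to zero.

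Earlier work leaves this situation open. Leroux (1992) and Douc et al. (2011) prove consistency of maximum likelihood up to equivalence of stationary laws, which does not control the filter. De Castro et al. (2017) bound filtering errors by parameter errors, for a known number of states. Lehéricy (2021) allows over-specification, but bounds an average prediction loss and keeps transition probabilities above a multiple of $1/\log n$. Khalili and Stephens (2021) study forecasting in the univariate penalized model. Spare states are emptied through a prior by van Havre et al. (2016), and are studied for independent trajectories of fixed length by Pham et al. (2026). Gassiat and Keribin (2000) show that a spare state makes the likelihood ratio unbounded.

In this work we show that the answer depends on the mode of convergence. At any given large sample size the forecast is accurate with high probability, for all $M\ge M^\star$. A forecaster who refits at every date, however, is misled infinitely often, already for $M^\star=1$ and $M=2$. Theorem 2 of Chavez-Martinez et al. therefore cannot hold with an unrestricted transition matrix, and our first result supplies a replacement.

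Section 2 sets out the model. Section 3 describes what the penalty does to a spare regime, Section 4 treats prediction, and Section 5 concludes. Formal statements and proofs are in the Supplement.

## 2 Over-specified Markov regime-switching vector auto-regressives

Let $Y_t\in\mathbb R^d$ and $X_t=(Y_{t-1},\dots,Y_{t-p})$. A regime is a triple $\psi=(\nu,A,\Sigma)$, and $g_\psi(\cdot|x)$ denotes the Gaussian density with mean $\nu+Ax$ and covariance $\Sigma$. For a fixed, arbitrarily large $B>1$, regimes range over the compact set $\Psi$ on which the entries of $\nu,A$ lie in $[-B,B]$ and $B^{-1}I\preceq\Sigma\preceq BI$. The space $\Theta_M$ consists of $M$ regimes and an arbitrary stochastic matrix $P=(\alpha_{ij})$.

**Conditional likelihood:** Given $X_1$ and a fixed initial label $s_0$, we put
$$l_n(\theta)=\log\sum_{s_1,\dots,s_n}\prod_{t=1}^n\alpha_{s_{t-1}s_t}\,g_{\psi_{s_t}}(Y_t|X_t).$$
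Each summand is called the weight of its path.

**Empty regimes:** A regime is *empty* if $A=0$ and $\Sigma$ is diagonal. The empty regimes form a $2d$-dimensional box $\mathcal E\subset\Psi$.

## 3 Maximum penalized likelihood estimation

Let $\mathrm{pen}_n(\psi)$ be the sum of a penalty $r_{\lambda_n}$ over the entries of $A$ and the off-diagonal entries of either $\Sigma$ or $\Sigma^{-1}$. Following Chavez-Martinez et al. (2023), a maximum penalized likelihood estimate (MPLE) is any
$$\hat\theta_n\in\arg\max_{\theta\in\Theta_M}\Big\{n^{-1}l_n(\theta)-\sum_{m}\mathrm{pen}_n(\psi_m)\Big\}.$$

Without the penalty, a spare regime could duplicate a true one. With it, a duplicate pays for every nonzero entry a second time, while an empty regime costs nothing. Theorem 1 (Supplement, Section A2) gives the consequence for $M^\star=1$, $M=2$. One fitted regime tends to the truth, the other approaches $\mathcal E$, and the probability of entering the latter vanishes. All three errors are $O(\sqrt{\log n/n})$ almost surely.

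## 4 Prediction

Fix $h\ge1$, and let $f_{\theta,n}$ be the predictive density of $Y_{n+1:n+h}$ under $\theta$, given the data up to time $n$. Theorem 2 (Supplement, Section A2) shows that, for all $M\ge M^\star$,
$$\|f_{\hat\theta_n,n}-f_{\theta^\star,n}\|_1\longrightarrow0\quad\text{in probability}.$$
Theorem 3 shows that, in the setting of Theorem 1, there is a constant $c>0$ with
$$\limsup_{n\to\infty}\|f_{\hat\theta_n,n}-f_{\theta^\star,n}\|_1\ge c\quad\text{almost surely}.$$

The second result compares two uses of the spare regime. On a typical sample it raises the likelihood by a factor of at most $(\log n)^{d+1/2+o(1)}$. Infinitely often, however, the sample ends with a stretch of length of order $\log n$ that resembles an empty regime. Declaring a switch there raises the likelihood by a factor of order $(\log n)^{d+3/4}$, so the estimator announces a regime change that has not occurred. The gap between the exponents comes from a covering theorem for convex bodies.

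In this setting there is a simple remedy: discard the regime nearer to $\mathcal E$ and forecast with the other. By Theorem 1 and the bound $|X_n|=O(\sqrt{\log n})$, the resulting one-step forecast has $L^1$ error $O(n^{-1/2}\log n)$ almost surely.

## 5 Conclusion

A spare regime is asymptotically harmless for a single forecast, but not along the whole sequence of forecasts. Our positive result is general. The negative one concerns global maximizers with one true and two fitted regimes, and its extension to other orders remains open. It does not apply to estimators whose transition probabilities are bounded away from zero.

---

# Supplement

Positive constants $c,C$ may change from line to line, and $n$ is taken large. Time intervals consist of integers, and $\mathcal F_t=\sigma(Y_s:s\le t)$. We put $U_t=C(1+|Y_t|^2+|X_t|^2)$, with $C$ so large that $\psi\mapsto\log g_\psi(Y_t|X_t)$ is bounded in modulus by $U_t$ and is $U_t$-Lipschitz on $\Psi$.

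## A1 Assumptions and auxiliary results

**Assumption 1.** The process $\{(S_t,Y_t)\}_{t\in\mathbb Z}$ is a stationary MSVAR with parameter $\theta^\star\in\Theta_{M^\star}$, an irreducible transition matrix, and $\mathbb E|Y_t|^2<\infty$. Every power of the time shift is ergodic.

**Assumption 2.** The data come from a stationary, stable Gaussian VAR with parameter $\psi^\star\in\Psi$, and $\Sigma^\star$ is not diagonal. We fit $M=2$ regimes.

**Assumption 3.** We have $r_\lambda(x)=\lambda^2r_1(|x|/\lambda)$, where $r_1$ is continuous, $r_1(0)=0$, $r_1(x)\ge c\min(x,1)$, and $r_1$ is eventually constant. Moreover $\lambda_n\to0$ and $n\lambda_n^2/\log n\to\infty$.

The ergodicity in Assumption 1 holds for a causal stationary solution driven by an irreducible aperiodic chain. Assumption 3 covers SCAD and MCP with the tuning $\lambda_n\asymp n^{-1/2}\log n$ of Chavez-Martinez et al. (2023).

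### A1.1 A covering of convex bodies

The following is a form of the economical coverings of Arya et al. (2023). We include a short proof.

**Proposition A1.** *Let $\mathcal K\subset\mathbb R^m$ be a convex body, $m\ge2$, $0<\varepsilon<1$, and $\mathcal K_\varepsilon=\mathcal K+\varepsilon(\mathcal K-\mathcal K)$. Then $\mathcal K$ is covered by at most $C_m\varepsilon^{-(m-1)/2}$ sets $x_j+\mathcal P_j$, where $\mathcal P_j$ is a parallelepiped centred at $0$ and $x_j+2\mathcal P_j\subset\mathcal K_\varepsilon$.*

*Proof.* By John's theorem we may assume that $\mathcal K$ lies between the balls of radii $1$ and $m$ about $0$. Let $\beta$ be the universal self-concordant barrier of $\mathcal K_\varepsilon$, and put $\|y\|_x^2=y^\top\nabla^2\beta(x)y$. We use three of its properties (Nesterov and Nemirovskii, 1994, Chapter 2):

- the open unit $\|\cdot\|_x$-ball about $x$ lies in $\mathcal K_\varepsilon$;
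- the norms at $x$ and $y$ agree within a factor $1-\|y-x\|_x$, when this is positive;
- $\langle\nabla\beta(x),y-x\rangle\le C_m$ for all $y\in\mathcal K_\varepsilon$.

Take a maximal disjoint family of such balls with radius $r=1/(10\sqrt m)$ and centres in $\mathcal K$. The balls of radius $4r$ cover $\mathcal K$, and cubes circumscribed about them, in the local norms, serve as $x_j+\mathcal P_j$.

Their number is at most $C_m\int(\det\nabla^2\beta)^{1/2}$, the integral being over points at distance at least $\varepsilon/2$ from $\partial\mathcal K_\varepsilon$. The layer at distance between $s$ and $2s$ has volume at most $C_ms$. On it $\nabla\beta$ is injective with $|\nabla\beta|\le C_m/s$, so $\int\det\nabla^2\beta\le C_ms^{-m}$. Apply Cauchy–Schwarz and sum over dyadic $s$. □

### A1.2 Two fitted regimes

Assumption 2 is in force in this subsection. We label the regimes $0,1$, allow either to be the initial one, and write $g_0,g_1,g^\star$ for the densities. Put $q=\alpha_{01}$, $\rho=\alpha_{11}$ and $w_t=(g_1/g_0)(Y_t|X_t)$. Let $\pi_t$ be the fitted probability of regime $1$ at time $t$ given the earlier data, and define
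$$D_t=\frac{g_0}{g^\star}(Y_t|X_t)\,(1-\pi_t+\pi_tw_t),\qquad V_t=\mathbb E[(\sqrt{D_t}-1)^2|\mathcal F_{t-1}],$$
$$\Lambda_n=\prod_{t=1}^nD_t,\qquad H_n=\sum_{t=1}^nV_t .$$
Thus $\Lambda_n$ is the likelihood ratio, a martingale with mean one. Since $\mathbb E[\sqrt{D_t}|\mathcal F_{t-1}]=1-V_t/2$,
$$\Lambda_n^{1/2}e^{H_n/2}\quad\text{is a supermartingale.}\tag{1}$$

Call $(\psi_0,\psi_1)$ *admissible* if $|\psi_0-\psi^\star|$ and $\operatorname{dist}(\psi_1,\mathcal E)$ are at most a small constant $\delta_0$. Then $\Sigma_1$ stays away from $\Sigma^\star$.

**Lemma A2.** *For admissible pairs, all $x$ and all $\pi\in[0,1]$,*
$$\|(1-\pi)g_0+\pi g_1-g^\star\|_1\ge c\{\pi+\min(1,|\mu_0-\mu^\star|)+|\Sigma_0-\Sigma^\star|\},$$
*where the densities and their means $\mu_0,\mu^\star$ are conditional on $x$. In particular $V_t\ge c\pi_t^2$.*

*Proof.* Translate so that $\mu^\star=0$, and call the expression in braces $s$. Suppose that the left side is $o(s)$ along a sequence. Along a subsequence, each of $g_0,g_1$ tends pointwise to a Gaussian density or to zero, and the limit $\bar g$ of $g_1$ is not $g^\star$. Distinct Gaussian densities are linearly independent, so Fatou's lemma forces $\pi\to0$ and $g_0\to g^\star$.

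Dividing by $s$ and passing to a further subsequence gives $a(\bar g-g^\star)+Qg^\star=0$. Here $Q$ is a polynomial with $\int Qg^\star=0$, and $(a,Q)\ne(0,0)$. If $\bar g=0$, integration gives $a=0$. Otherwise $\bar g/g^\star$ is not a polynomial, and again $a=0$. Hence $Q=0$, a contradiction. □

**Lemma A3.** *Let $\Omega_n$ be the event that $\sum_{t=0}^nU_t^2\le Cn$ and that, for all intervals $I\subset[0,n]$, all admissible pairs and arbitrary values of the $\pi_t$,*
$$\sum_IU_t\le C(|I|+\log n),\qquad\prod_Iw_t\le n^Ce^{-c|I|},\qquad H_n\ge cn|\psi_0-\psi^\star|^2.\tag{2}$$
*Almost surely $\Omega_n$ holds for all large $n$. There is also a stationary sequence of finite variables $K_s\ge1$ such that $\prod_Iw_t\le K_se^{-c|I|}$ for all admissible pairs and all $I$ with an endpoint at $s$.*

*Proof.* The data are Gaussian with bounded spectral density, so $\mathbb E\exp(\delta\sum_IU_t)\le e^{C\delta|I|}$ for small $\delta$. For $\eta\in\mathcal E$, Lemma A2 gives $\mathbb E\prod_I(g_\eta/g^\star)^{1/2}\le e^{-c|I|}$.

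For each admissible pair, some $\eta$ in a finite $\delta_0$-net of $\mathcal E$ satisfies $w_t\le(g_\eta/g^\star)e^{3\delta_0U_t}$ for all $t$. For small $\delta_0$, Cauchy–Schwarz therefore gives
$$\mathbb E\sup\Big(\prod_Iw_t\Big)^{1/4}\le Ce^{-c|I|}.$$
The bounds over intervals follow from Markov's inequality and the Borel–Cantelli lemma. The others follow from Lemma A2 and the ergodic theorem, applied to $U_t^2$ and to the Gram matrix of $(1,X_t)\mathbf 1\{|X_t|\le1\}$. □

**Lemma A4.** *Almost surely, $\sup_{\Theta_2}(\log\Lambda_n+H_n)\le C\log n$ for all large $n$.*

*Proof.* Truncate the logits of $q,\rho$ to $[-n^2,n^2]$, then round them and both regimes to a grid of mesh $n^{-5}$. On $\Omega_n$, the product of Gaussian densities along any path lies in $[e^{-Cn},e^{Cn}]$. Truncation moves the law of the hidden path by at most $ne^{-n^2}$ in total variation. Rounding multiplies each weight by $1+O(n^{-4})$.

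Thus each predictive density moves by $O(n^{-4})$ in $L^1$, and $\log\Lambda_n+H_n$ moves by $o(1)$. The grid has polynomial size, and by (1) each of its points satisfies $\mathbb P(\log\Lambda_n+H_n>x)\le e^{-x/2}$. Apply the Borel–Cantelli lemma. □

## A2 Theoretical results

### A2.1 The spare regime is emptied

**Theorem 1.** *Under Assumptions 2 and 3, almost surely for all large $n$, the regimes of every MPLE can be labelled so that*
$$|\hat\psi_0-\psi^\star|+\operatorname{dist}(\hat\psi_1,\mathcal E)+\hat q\le C\sqrt{\log n/n},\qquad\mathrm{pen}_n(\hat\psi_0)\ge\mathrm{pen}_n(\psi^\star).$$

*Proof.* Comparison with the true VAR, padded with an unreachable empty regime, gives
$$\log\Lambda_n(\hat\theta_n)\ge n\{\mathrm{pen}_n(\hat\psi_0)+\mathrm{pen}_n(\hat\psi_1)-\mathrm{pen}_n(\psi^\star)\}.\tag{3}$$
By Lemma A4, $H_n(\hat\theta_n)=o(n)$.

Suppose that along a subsequence both regimes have limits other than $\psi^\star$. For almost every $x$, the density $g^\star(\cdot|x)$ is then not a mixture of the two limits. So $V_t$ is bounded below whenever $X_t$ lies in some fixed rational ball. This happens with positive frequency, a contradiction. We may therefore label so that $\hat\psi_0\to\psi^\star$.

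Since $r_1$ is eventually constant, $\mathrm{pen}_n(\hat\psi_0)\ge\mathrm{pen}_n(\psi^\star)$ for large $n$. Now (3) and Lemma A4 give
$$n\,\mathrm{pen}_n(\hat\psi_1)+H_n(\hat\theta_n)\le C\log n.$$
By Assumption 3, every penalized entry of $\hat\psi_1$ is $O(\log n/(n\lambda_n))=o(\sqrt{\log n/n})$. The pair is thus admissible, and (2) bounds $|\hat\psi_0-\psi^\star|$.

Finally, if $U_t\le C$, then either $\pi_t\ge1/2$ or $\pi_{t+1}\ge c\hat q$. Hence $H_n\ge c\sum\pi_t^2\ge cn\hat q^2$. □

### A2.2 Consistency in probability

**Theorem 2.** *Under Assumption 1, for every $M\ge M^\star$ and $h\ge1$,*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathbb E\sup\big\{\|f_{\theta,n}-f_{\theta^\star,n}\|_1:\ \theta\in\Theta_M,\ l_n(\theta)\ge l_n(\theta^\star)-n\varepsilon\big\}=0.$$
*In particular, the MPLE forecast is consistent in probability for every nonnegative penalty that vanishes on $\mathcal E$ and tends to zero in probability at the true regimes.*

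*Proof.* We let the sample grow into the past, as in Ornstein (1978), and use Kingman's subadditive ergodic theorem, as in Leroux (1992). Let $L_i^{s,t}(\theta)$ be the likelihood of the data on $(s,t]$ given $S_s=i$. Let $f^\star$ be the true predictive density given $\mathcal F_0$, and put $\gamma^\star=\mathbb E\log f^\star(Y_1)$.

**Step 1: closed classes.** Fix $\theta$ and a closed communicating class $\mathcal C$ of its chain, with period $\omega$. Choose a multiple $k_0$ of $\omega$ such that $P^{k_0}$ is positive on each cyclic subclass. On such a subclass, the matrix of path weights over $k_0$ steps has entries between $\exp\{\pm(C_\theta+\sum U_t)\}$.

A positive matrix whose entries have ratios at most $\Gamma$ contracts Hilbert's projective metric by the factor $(\Gamma-1)/(\Gamma+1)$ (Birkhoff, 1957). Infinitely many past blocks have $\sum U_t\le C$. Hence forecasts at time $0$ started from $S_{-k}=i\in\mathcal C$ converge, as $k\to\infty$, to limits $f^a$ that depend only on the cyclic subclass $a$ occupied at time $0$. The convergence is locally uniform among parameters with the same zero pattern of $P$, so $f^a$ is continuous among them.

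Apart from the first $k_0$ and at most $k_0$ final observations, $L_i^{-k,0}$ is comparable to the norm of a product of these matrices. Kingman's theorem for the $k_0$-th power of the shift shows that $k^{-1}\log L_i^{-k,0}$ tends to a constant, almost surely and in mean. By the chain rule and dominated convergence, this constant is
$$\gamma_{\mathcal C}=\frac1\omega\sum_a\mathbb E\log f^a(Y_1)=\gamma^\star-\frac1\omega\sum_a\mathbb E\,\mathrm{KL}(f^\star\|f^a),$$
where one-step densities are used.

Call $\mathcal C$ *good* if $\gamma_{\mathcal C}=\gamma^\star$. Then every $f^a$ equals $f^\star$, at horizon one and hence, by the chain rule, at horizon $h$. The true chain is itself a good class, since the true density of $Y_{1:k}$ given $\mathcal F_0$ is a convex combination of the $L_i^{0,k}(\theta^\star)$.

These conclusions hold for all good pairs $(\theta,\mathcal C)$ outside one null set. Indeed, for each zero pattern and class they hold on a countable dense set of good parameters. They extend because $f^a$ is continuous, and because $\log L_i^{-k,0}$ is Lipschitz with constant $\sum(1+U_t)$ in the regimes and the logarithms of the nonzero $\alpha_{ij}$.

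**Step 2: the remaining states.** Fix $\theta_0$. Let $\mathcal G$ be the union of its good classes and $\mathcal N$ the complement. Let $Q^{s,t}(\theta)$ be the maximum over $i\in\mathcal N$ of the total weight of paths from $S_s=i$ that stay in $\mathcal N$ on $(s,t]$. This quantity is submultiplicative. We claim that its Kingman exponent at $\theta_0$ is below $\gamma^\star$.

Take the weight of the paths that remain transient on $(0,j]$, and divide it by the true conditional density. The ratio has mean at most $Ce^{-cj}$, so this weight is almost surely $O(e^{(\gamma^\star-c)j})$ for a smaller $c$. By Step 1, a closed class in $\mathcal N$ has weight at most $K'_ke^{(\gamma^\star-c)(k-j)}$ on $(j,k]$ for all $j\le k$, with $K'_k$ stationary. Sum over the time of entry into a closed class, using $U_j=o(j)$. This gives $Q^{0,k}(\theta_0)=O_{\mathbb P}(ke^{(\gamma^\star-c/2)k})$, which proves the claim.

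Consequently $\mathbb E\log Q^{0,k}(\theta_0)<k\gamma^\star$ for some $k$. By monotone convergence the same holds for $\sup_{\mathcal V}Q^{0,k}$, for some neighbourhood $\mathcal V$ of $\theta_0$ from a countable base. Apply Kingman's theorem to each of these countably many suprema.

Outside one null set, every $\theta_0$ then has a neighbourhood and constants $c>0$, $K<\infty$ for which, for all $k$,
$$Q^{-k,0}(\theta)\le Ke^{(\gamma^\star-3c)k},\qquad\min_{i\in\mathcal G}L_i^{-k,0}(\theta)\ge K^{-1}e^{(\gamma^\star-c)k}.\tag{4}$$
The second bound uses Step 1 and the inequality $L_i(\theta)\ge L_i(\theta_0)e^{-\delta\sum(1+U_t)}$, valid near $\theta_0$ for any given $\delta>0$. We also discard all shifts of the null set.

**Step 3: the filter.** Take the sample to be $(-n,0]$. Let $\theta_n$ be any sequence, possibly data-dependent and indexed by a subsequence of the integers, with
$$\liminf n^{-1}\log L_{s_0}^{-n,0}(\theta_n)\ge\gamma^\star.$$
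We show that its forecasts tend to $f^\star$. By compactness assume $\theta_n\to\theta_0$. The largest transition probability $\alpha_n$ from $\mathcal G$ to $\mathcal N$ tends to zero.

Let $F_k$ be the forward weight of $\mathcal G$ at time $-k$. By (4), paths whose last visit to $\mathcal G$ is at $-k<0$ have weight at most $K''\alpha_nF_ke^{(\gamma^\star-2c)k}$, for some finite $K''$. The full likelihood is at least $K^{-1}F_ke^{(\gamma^\star-c)k}$. Paths that never visit $\mathcal G$ have an exponentially small share of the likelihood, so in particular $\mathcal G\ne\emptyset$. Summing over $k$, the filter mass of $\mathcal N$ at time $0$ tends to zero. The same argument applies at any fixed time $-m$.

Up to $o(1)$, the forecast under $\theta_n$ is therefore a mixture of the forecasts under $\theta_0$ started from $S_{-m}=i\in\mathcal G$. By Step 1, these are arbitrarily close to $f^\star$ when $m$ is large.

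The true-parameter forecast also tends to $f^\star$. For the backward sample, the supremum in the theorem thus has $\lim_\varepsilon\limsup_n$ equal to zero almost surely. It is bounded by $2$, so Fatou's lemma and stationarity give the result. For the MPLE, compare with $\theta^\star$ padded with unreachable empty regimes. □

### A2.3 What an empty regime gains on a typical sample

Put $\ell=\log n$ and $\varepsilon_n=\ell/\sqrt n$. Let $\mathcal T_n$ be the set of two-regime parameters, with either initial regime, for which $|\psi_0-\psi^\star|$, $\operatorname{dist}(\psi_1,\mathcal E)$ and $q$ are at most $\varepsilon_n$.

**Proposition A5.** *Under Assumption 2, $\sup_{\mathcal T_n}\Lambda_n=o_{\mathbb P}(\ell^{\,d+1/2+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* Let $b=\lceil C_1\ell\rceil$ with $C_1$ large. Throughout, path weights are divided by $\prod g_0(Y_t|X_t)$.

**Step 1: reductions on $\Omega_n$.** Replacing an initial run of $j$ visits to regime $1$ by regime $0$ loses at most a factor $K_1e^{-cj}(1-q)^{-j-1}$. Summing over $j$, we may start in regime $0$ at the cost of a factor $CK_1$.

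The same replacement and (2) show that paths with a run in regime $1$ longer than $b$ carry at most half the weight. For the other paths, lower $\rho$ to $1-1/b$ if it exceeds that value. This increases $\rho^{j-1}(1-\rho)$ for $j\le b$, and loses a bounded factor on an unfinished run. Raising $q,\rho$ to $n^{-2}$ also loses a bounded factor. So assume
$$S_0=0,\qquad q,\rho\ge n^{-2},\qquad\rho\le1-1/b.$$

Next compute $\pi_t$ by restarting the filter in regime $0$ at time $(t-b)^+$. The predictions from the two possible starting states differ by the determinant of the weight matrix divided by the product of its row sums. The row sums are at least $1/2$ and $1/(2b)$, so the difference is at most $4b\prod_{t-b<s<t}w_s$. By (2), for large $C_1$ each $\log D_t$ changes by at most $n^{-2}$.

For the rest of the proof, $\pi_t,D_t,V_t,\Lambda_t,H_t$ refer to this restarted filter. Both martingale properties remain valid.

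Let $Z(s,t]$ be the total weight on $(s,t]$ from $S_s=0$. The exact filter predicts regime $0$ with probability at least $1/b$. Hence, on $\Omega_n$ and with $\Lambda_{-1}=1$,
$$\Lambda_t/\Lambda_{s-1}\ge Z(s,t]/(2b),\qquad Z(s,t]\ge1/2\qquad(0\le t-s\le b).\tag{5}$$

**Step 2: the size of a parameter.** Divide time into blocks of length $b$. Let $\xi_j$ be the minimum of $1$ and the sum of $V_t$ over block $j$, and put $\sigma(\theta)=(n/b)\mathbb E\xi_2$.

Fix a small $\varepsilon'>0$ and let $\ell^{\varepsilon'}\le R\le n$. Call an event *negligible* if its intersection with $\Omega_n$ has probability at most $Ce^{-cR}$. We claim that for each $\theta$ with $\sigma(\theta)\le R$, outside a negligible event,
$$H_n\le CR^2,\qquad\max_{0\le t-s\le b}Z(s,t]\le e^{R^3},\tag{6}$$
$$\Lambda_n\le1\quad\text{if also }\sigma(\theta)>R/2.\tag{7}$$

The VAR forgets its initial value geometrically fast. So for large $C_1$, on $\Omega_n$, the mean of $\xi_j$ given $\mathcal F_{(j-3)b}$ is within $1/n$ of $\mathbb E\xi_2$. For $\xi\in[0,1]$ we have $\mathbb Ee^{\xi}\le e^{2\mathbb E\xi}$ and $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Apply these conditionally along each residue class of $j$ modulo $3$. Outside a negligible event,
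$$\sigma/2-R/8\le\sum\xi_j\le2\sigma+R/8.$$
If $\sigma>R/2$, then $H_n\ge R/8$, and (1) gives (7).

At most $3R$ blocks have $\xi_j=1$. In each, apply (1) from the stopping time at which the sum of $V_t$ reaches $1$. By (5), the conditional probability that $\Omega_n$ holds and the rest of the block contributes more than $R$ is at most $2\sqrt b\,e^{-R/2}$. This proves the first part of (6).

For $\kappa=1/\log(2b)$ and all $x\ge0$,
$$\max\{x,1/(2b)\}^{-\kappa}\le1-2\kappa(\sqrt x-1)+C(\sqrt x-1)^2 .$$
Thus $e^{-CH_t}\prod_{s\le t}\max\{D_s,1/(2b)\}^{-\kappa}$ is a supermartingale, and on $\Omega_n$ the truncation is inactive. The maximal inequality, applied to this process and to $\Lambda_t$, gives $-CR^2\log b\le\log\Lambda_t\le R$ for all $t\le n$, outside a negligible event. Now (5) yields the second part of (6).

Since (2) and (6) hold together with positive probability, $\sigma(\theta)\le R$ implies the deterministic bound
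$$|\psi_0-\psi^\star|\le a_n:=\min(\varepsilon_n,CR/\sqrt n).$$

**Step 3: convexity and cells.** Let $\mathcal S$ be any set of parameters with $\sigma\le R$. Let $\eta\in\mathcal E$ be nearest to $\psi_1$, and write
$$\log g_\eta(y)=\langle u,(y_i,y_i^2)_{i\le d}\rangle-\Phi(u),$$
where $\Phi$ is convex. We use the coordinates
$$v=(u,v_\rho,v_q)=(u,\ \log\rho-\Phi(u),\ \log q-\Phi(u))\in\mathbb R^{2d+2},\qquad\tau=\log(1-\rho).$$
The remaining coordinates are $q$, used only in the factors $1-q$, and the coefficient vectors $\varphi=O(a_n)$ and $\zeta=O(\varepsilon_n)$ of the quadratic polynomials $\log(g_0/g^\star)$ and $\log(g_1/g_\eta)$. We let all these coordinates vary independently in the formula for a path weight.

On the window $((t-b)^+,t]$, let $Z^0,Z^1$ be the weights of the paths ending in $0,1$. Put $Z^-=Z^1/w_t$ and $Z=Z^0+Z^-$. At an actual parameter,
$$\pi_t=Z^-/Z,\qquad z_t:=\pi_tw_t=Z^1/Z,$$
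and $Z$, $Z^0+Z^1$ are window totals of the kind bounded in (6). Let $F$ be the logarithm of any of $Z^-$, $Z^1$, $Z$, $Z^0+Z^1$. Every log-weight is affine in $(v,\tau)$, possibly plus $\Phi(u)$. Hence $F$ is convex in $(v,\tau)$.

Split $\mathcal S$ into $O(\log\ell)$ pieces according to whether $-\log\rho$ lies in $[0,1],[1,2],[2,4],\dots$. For one piece, let $\mathcal K$ be the closed $n^{-1}$-neighbourhood of the convex hull of its points $v$. For a small constant $c_0$, on $\mathcal K_{c_0}$ the coordinate $u$ stays in a compact subset of the natural parameter space, $v_\rho\le C$, and $-C\ell\le v_q\le-\ell/4$.

Suppose that $\sum U_s\le C\ell$ on the window. Then $|F|\le C\ell$ for $v\in\mathcal K_{c_0}$ and $|\tau|\le\ell/4$. For the upper bound, there are at most $2^b$ paths and each exit follows an entry. For the lower bound, take a path that stays in $0$ before the last step.

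By convexity, $F$ is therefore $C$-Lipschitz in $\tau\in[-\log b,0]$, and it increases by at most $C$ when $v\in\mathcal K$ is moved by a vector in $\ell^{-1}(\mathcal K-\mathcal K)$. Directly from the weights, a change of size $O(\delta\varepsilon_n)$ in $(\varphi,\zeta,q)$ moves $F$ by at most $\delta$, and a change of size $n^{-1}$ in $v$ moves it by $o(1)$.

Carathéodory's theorem now attaches to each point of $\mathcal K_{1/\ell}$ at most $2d+3$ parameters $\theta_i\in\mathcal S$ such that $F\le\max_iF(\theta_i)+C\log b$ at that point. This holds for all values of the other coordinates in their ranges, and the $\theta_i$ depend neither on $t$ nor on the data.

Cover $\mathcal K$ by Proposition A1, with $1/\ell$ in the role of $\varepsilon$. For parameters with $v\in x_j+\mathcal P_j$ use the distance
$$\|v-v'\|_{\mathcal P_j}+|\tau-\tau'|+|\varphi-\varphi'|/a_n+(|\zeta-\zeta'|+|q-q'|)/\varepsilon_n,$$
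where the first norm has unit ball $\mathcal P_j$. Subdividing, we partition $\mathcal S$ into at most
$$\ell^{\,d+1/2}R^C\tag{8}$$
cells of diameter at most $R^{-7}$.

Give each cell a bounded list of parameters $\theta_i\in\mathcal S$: one member $\theta_0$ of the cell, and those attached to the vertices of $x_j+2\mathcal P_j$. Let $\theta,\theta'$ in the cell be at distance at most $\delta\le R^{-7}$. Since $v+(v'-v)/\delta\in x_j+2\mathcal P_j$, convexity gives
$$F(\theta')-F(\theta)\le\delta\{\max_iF(\theta_i)-F(\theta)+R\}.\tag{9}$$

Suppose also that $Z(\theta_i)\le e^{R^3}$ for all $i$. Then (9) shows that $\log Z$ changes by at most $2\delta R^3$. Let $\chi$ be any of $\log\pi_t$, $\log z_t$, $\log(1-\pi_t+z_t)$, and let $\bar\chi=\max_i\chi(\theta_i)$. We obtain
$$\chi(\theta')-\chi(\theta)\le\delta\{\bar\chi-\chi(\theta)+4R^3\}.$$
Taking $\theta=\theta_0$ shows that $\chi\le\bar\chi+1$ on the cell. Rearranging gives $\chi(\theta')-\chi(\theta)\le2\delta\{\bar\chi-\chi(\theta')+4R^3\}$, and hence $|e^{\chi(\theta')}-e^{\chi(\theta)}|\le C\delta R^3e^{\bar\chi}$.

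Put
$$W_t=a_nU_t+\sum_i\{\pi_t(\theta_i)+z_t(\theta_i)\},\qquad\Delta_t=\log D_t(\theta')-\log D_t(\theta).$$
Using $1-\pi_t\ge1/b$, we conclude that
$$|D_t(\theta)-1|\le CW_t,\quad|D_t(\theta')-D_t(\theta)|\le C\delta R^3W_t,\quad|\Delta_t|\le\delta\{\log(1+W_t)+CR^3\}.\tag{10}$$

**Step 4: oscillation on a cell.** Let $\Omega'$ be the part of $\Omega_n$ on which (6) holds for every $\theta_i$. Stop all sums before the first $t$ at which one of the following predictable conditions fails:

- the bounds on the $U_s$ in Lemma A3, restricted to $s<t$;
- $Z(\theta_i)\le e^{R^3}$ and $H_t(\theta_i)\le CR^2$ for all $i$.

No stopping occurs on $\Omega'$. Let $G_t=\{U_t\le C_2\ell\}$. Choose $C_2$ so that $G_t$ contains $\Omega_n$ and, before stopping, every $g_\psi(\cdot|X_t)$ gives its complement mass at most $n^{-6}$. Then (10) holds on $G_t$.

Set $\tilde\Delta_t=\Delta_t\mathbf 1\{G_t,\ W_t\le e^{2R^3}\}$, which equals $\Delta_t$ on $\Omega'$. On $G_t$, (10) gives
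$$|\tilde\Delta_t|\le C\delta R^3\min(W_t,1),\qquad|\tilde\Delta_t-D_t(\theta')+D_t(\theta)|\le C\delta R^3\min(W_t,W_t^2).$$
For $W_t\le1$, the second bound follows by integrating $1-e^x$ between $\log D_t(\theta)$ and $\log D_t(\theta')$.

Put $k_t=\mathbb E[\min(W_t,W_t^2)\mathbf 1_{G_t}|\mathcal F_{t-1}]$. Both density ratios have conditional mean one, so
$$|\mathbb E[\tilde\Delta_t|\mathcal F_{t-1}]|\le C\delta R^3k_t+2n^{-6},\qquad\mathbb E[\tilde\Delta_t^2|\mathcal F_{t-1}]\le C\delta^2R^6k_t.$$
On $G_t$ we have $z_t\le C(|D_t-1|+\pi_t+a_nU_t)$. Also $\min(|x-1|,|x-1|^2)\le C(\sqrt x-1)^2$ and $\pi_t^2\le CV_t$. Therefore
$$\sum k_t\le C\sum_i\sum_tV_t(\theta_i)+Cna_n^2\le CR^2.$$

Freedman's (1975) inequality states that a martingale with increments bounded by $a$ and predictable variance at most $s^2$ exceeds $y$ in modulus with probability at most $2\exp\{-y^2/(2s^2+2ay)\}$. For $\delta\ge n^{-5}$ and $x\ge1$, it gives
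$$\mathbb P\big(\Omega',\ |\log\Lambda_n(\theta')-\log\Lambda_n(\theta)|>C\delta R^5x\big)\le2e^{-x}.$$

The cell lies in a normed space of fixed dimension, so it has nets of radius $2^{-j}R^{-7}$ with at most $C^{j+1}$ points. Apply the last bound, with $x=R+Cj$, to the links between successive nets, down to radius of order $n^{-5}$. Below that radius use the bound $|\sum\Delta_t|\le C\delta nR^3$, valid on $\Omega'$. The bounds on the links sum to $o(1)$. Outside a negligible event,
$$\sup_{\text{cell}}\Lambda_n\le2\Lambda_n(\theta_0).\tag{11}$$

**Step 5: summation.** Let $R_0=\ell^{\varepsilon'}$. For $R=2^jR_0$ with $j\ge1$, take $\mathcal S=\{R/2<\sigma\le R\}$. The sum of $\ell^{d+1/2}R^Ce^{-cR}$ over these $R$ tends to zero. By (7), (8) and (11), with probability tending to one, $\Lambda_n\le2$ on all these sets.

On $\{\sigma\le R_0\}$, (11) bounds the supremum by twice a sum of at most $\ell^{d+1/2+C\varepsilon'}$ variables with mean one. Take $C\varepsilon'<\varepsilon$ and apply Markov's inequality. □

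### A2.4 Failure of almost sure consistency

**Theorem 3.** *Under Assumptions 2 and 3 there is a constant $c>0$ with the following property. Almost surely there are infinitely many $n$ at which every MPLE satisfies, for every horizon $h$,*
$$\|f_{\hat\theta_n,n}-f_{\theta^\star,n}\|_1\ge c.$$

*Proof.* **Step 1: misleading stretches.** Let $T_s$ be the vector of monomials of degree at most two in $(Y_s,X_s)$. Let $\bar T_\eta$ be its mean when the observations are independent with density $g_\eta$, $\eta\in\mathcal E$. Under that law $\log(g_\eta/g^\star)$ has positive mean. Fix a small nondegenerate box $\mathcal E_0\subset\mathcal E$ such that the mean of $\log(g_{\eta'}/g^\star)$ is at least $c>0$ for all $\eta,\eta'\in\mathcal E_0$.

Call $(t,t+k]$ *misleading* if $|X_{t+1}|\le1$ and the following holds for some $\eta\in\mathcal E_0$: for every $j\le k$, the sums of $T_s-\bar T_\eta$ over the first $j$ times and over the last $j$ times have norm at most $C_0j^{2/3}$. Put
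$$\Gamma_{t,k}=\max_{\eta\in\mathcal E_0}\prod_{s=t+1}^{t+k}\frac{g_\eta}{g^\star}(Y_s|X_s).$$
On a misleading stretch, $ck-C\le\log\Gamma_{t,k}\le Ck$. For large $C_0$ and $k$ we claim that
$$\mathbb E[\Gamma_{t,k}\mathbf 1\{\text{misleading}\}]\ge ck^d.\tag{12}$$

This is the usual lower bound for the integral of Shtarkov (1987). Choose $ck^d$ points of the $2d$-dimensional box $\mathcal E_0$, spaced a large multiple of $k^{-1/2}$ apart. The empirical first and second moments define disjoint events, one for each point $\eta$, each of probability at least $3/4$ under sampling from its $g_\eta$.

Under that sampling, given $|X_{t+1}|\le1$, the $T_s$ are $p$-dependent. Eighth moments show that the stretch fails to be misleading with probability at most $CC_0^{-8}\sum_jj^{-4/3}\le1/4$. By a change of measure, each point contributes at least $\mathbb P(|X_{t+1}|\le1)/2$ to (12), which proves the claim.

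**Step 2: they recur after an ordinary past.** Fix a large $K$. Let $\mathcal A_t\in\mathcal F_{t-p}$ be the event that

- $\sup_{\mathcal T_{t-p}}\Lambda_{t-p}\le(\log t)^{d+2/3}$;
- $|X_{t-p+1}|\le K$;
- $\prod_Iw_s\le Ke^{-c|I|}$ for all admissible pairs and all intervals $I$ ending at $t-p$.

By Proposition A5 and Lemma A3, $\limsup_t\mathbb P(\mathcal A_t^c)\to0$ as $K\to\infty$.

Let $\mathcal B_{t,k}$ be the event that $(t,t+k]$ is misleading and
$$t(\log t)^{d+3/4}\le\Gamma_{t,k}\le2t(\log t)^{d+3/4}.$$
This forces $k\asymp\log t$. Restrict $t$ and $k$ to multiples of a large integer $N=N(K)$, and put $\mathcal B_t=\bigcup_k\mathcal B_{t,k}$. We record two facts.

(a) The union is disjoint. If $k<k'$ and $(t,t+k']$ is misleading, its last $k'-k\ge N$ observations give $\Gamma_{t,k'}>2\Gamma_{t,k}$.

(b) If $\mathcal B_{t,k}$ occurs and $t<t'\le t+k+p$, then $\mathcal A_{t'}$ fails. Indeed, the product of $g_\eta/g^\star$ over $(t,t'-p]$ exceeds $K$.

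On a long misleading stretch with $\Gamma_{0,k}=\Gamma$, at least $c\Gamma/(Nk^{d+3/4})$ multiples $t$ of $N$ satisfy the two inequalities defining $\mathcal B_{t,k}$. By (a), stationarity and (12),
$$\sum_t\mathbb P(\mathcal B_t)\ge\frac cN\sum_{k\text{ large},\ N\mid k}k^{-3/4}=\infty.$$

On $\mathcal A_t$, the conditional density of $X_{t+1}$ given $\mathcal F_{t-p}$ is bounded below on the unit ball. The Markov property gives $\mathbb P(\mathcal B_t|\mathcal F_{t-p})\ge c_K\mathbb P(\mathcal B_t)$ there.

Fix $t_0$, and let $\mathcal O$ be the event that no $\mathcal A_t\cap\mathcal B_t$ with $t\ge t_0$ occurs. By (b), the event that $\mathcal A_t$ holds and none has occurred in $[t_0,t)$ belongs to $\mathcal F_{t-p}$. Decomposing by the first occurrence gives
$$1\ge c_K\sum_{t\ge t_0}\mathbb P(\mathcal B_t)\,\mathbb P(\mathcal A_t\cap\mathcal O).$$
Hence $\liminf_t\mathbb P(\mathcal A_t\cap\mathcal O)=0$, and $\mathbb P(\mathcal O)\le\limsup_t\mathbb P(\mathcal A_t^c)$. Let $t_0\to\infty$ and then $K\to\infty$. Almost surely, for some $K$, infinitely many $\mathcal A_t\cap\mathcal B_t$ occur.

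**Step 3: the MPLE raises an alarm.** Suppose that $\mathcal A_t\cap\mathcal B_{t,k}$ occurs with $t$ large, and put $n=t+k$. By Theorem 1, $\hat\theta_n\in\mathcal T_n\subset\mathcal T_{t-p}$.

Consider the competitor that starts in $\psi^\star$, has $q=1/t$ and $\rho=1$, and uses the empty regime attaining $\Gamma_{t,k}$. By Theorem 1 its penalty is at most that of the MPLE. Keeping only its path that switches at $t+1$, we get
$$\Lambda_n(\hat\theta_n)\ge\tfrac14(\log t)^{d+3/4}.$$

From now on all quantities refer to $\hat\theta_n$. Since $U_s\le C_K$ on $(t-p,t]$, we have $\Lambda_t\le C_K(\log t)^{d+2/3}$. Let $o_s$ be the filtered odds of regime $1$. Then
$$o_s=w_s\frac{q+\rho o_{s-1}}{1-q+(1-\rho)o_{s-1}},\qquad D_s=\frac{g_0}{g^\star}(1-\pi_s)(1+o_s).\tag{13}$$
The product of $g_0/g^\star$ over $(t,n]$ is $1+o(1)$. Therefore
$$\prod_{s=t+1}^n(1+o_s)\ge c_K(\log t)^{1/12}.\tag{14}$$

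At time $t$, the paths that have entered regime $1$ from regime $0$ and are still there have posterior mass at most $C_Kq$, by the last condition in $\mathcal A_t$. The path that has always been in regime $1$ has exponentially small mass, by Lemma A3 and the bound $\Lambda_t\ge t^{-C}\Lambda_n$. Hence $kq+o_t\le t^{-2/5}$.

The variable $\log w_s$ is a bounded linear form in $T_s$. Let $J$ be the value of this form at the $\bar T_\eta$ of the misleading stretch. Then $|J|\le C$, and $\sum_I\log w_s=J|I|+O(k^{2/3})$ for all intervals $I\subset(t,n]$. Fix a constant $c_1>0$ such that $c_1k\le(\log t)/10$.

If $J+\log\rho\le c_1$, then $\rho^{|I|-1}\prod_Iw_s\le t^{1/5}$ for all such $I$. By (13), $o_s\le2(kq+o_t)t^{1/5}\le2t^{-1/5}$ throughout $(t,n]$, contradicting (14). So $J+\log\rho>c_1$. It follows that $\rho\ge e^{-C}$, and that
$$\prod_{s=n-j+1}^n\rho w_s\ge ce^{c_1j/2}\qquad(j\le k).$$

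By (13), $o_s^{-1}\le(1+o_{s-1}^{-1})/(\rho w_s)$. Iterating gives, for $t<s\le n$,
$$o_n^{-1}\le C_3+C_3e^{-c_1(n-s)/2}o_s^{-1}.$$
If $o_n\le1/(2C_3)$, then $o_s\le e^{-c_1(n-s)/2}$ for all these $s$, which again contradicts (14). Thus $o_n>1/(2C_3)$, and
$$\pi_{n+1}\ge\rho\,o_n/(1+o_n)\ge c,$$
with $c$ independent of $K$. Lemma A2 proves the theorem for $h=1$. Taking marginals proves it for every $h$. □

At the dates found in the proof, $|X_{n+1}|$ is bounded by a constant, so both predictive densities are dominated by one integrable function. Their difference therefore also fails to converge to zero pointwise.
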